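# Modal Distances: Sharp Limits on the Error of Componentwise Mode-Based Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** A componentwise classifier adds up, over $p$ features, the distances from a new observation to the class centres. For the median, absolute distance gives an exponentially small error. We ask what the best distance for the mode can achieve. We take independent, identically distributed features and known modes, allow any measurable non-random distance, and require the error to vanish for every continuous, positive, strictly unimodal density. No bandwidth is needed for this: the distance $-1/|z-\delta|$ has error of order $1/\log p$. One fixed distance can do little better, since a continuous, nonincreasing, slowly varying rate $\varepsilon(p)\to0$ is attainable if and only if $\sum_p\varepsilon(p)/p=\infty$. When the distance may change with the dimension and the feature, a rate $\exp(-cr_p)$ with $r_p\to\infty$ is attainable if and only if $r_p=o(p)$. Both limits hold within every location family in the class, including the normal family. We also characterize the nonnegative monotone kernels that need no bandwidth. Under regularity conditions, they remain consistent with estimated modes and heterogeneous, weakly dependent features.

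**Key words and phrases:** componentwise distance, elicitability, error exponent, harmonic distance, mode, random walk.

## 1. Introduction

When the number $p$ of features is large, a simple way to classify an observation is to summarize each class by one centre per feature and add up the distances to these centres. The centroid classifier (Tibshirani et al., 2003) pairs the mean with squared distance. The median classifier (Hall et al., 2009) pairs the median with absolute distance, and the quantile classifier (Hennig and Viroli, 2016) pairs a quantile with the check function. In each case the centre minimizes the expected distance, so averaging over features reveals the class.

Xiong et al. (2023) add the mode to this list, using a distance built from a Gaussian kernel. They name the choice of distance as a difficulty and the dependence on a bandwidth as a drawback. Their theorem for $p\to\infty$ assumes, in their condition (A6), that the true mode has the smaller expected distance. Such an assumption cannot hold for all unimodal densities. Heinrich (2014) showed that the mode minimizes no expected loss, and Heinrich-Mertsching and Fissler (2022) proved this within the class of continuous unimodal densities. Dearborn and Frongillo (2020) ruled out certain indirect constructions, while Dimitriadis et al. (2019) recovered the mode as a limit of minimizers with shrinking bandwidth.

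These results concern expectations. A classifier only needs one sum to be smaller than another with high probability, and the summands need not be integrable. It is therefore natural to ask: *is there a distance that classifies by the mode for all unimodal populations, and how small can its error be?* Table 1 summarizes the answer.

**Table 1:** Error rates that can be guaranteed for all continuous, positive, strictly unimodal densities, with i.i.d. features and known centres. Constants may depend on the populations, and $\eta>0$ is arbitrary.

| Centre | Distance | Attainable | Not attainable |
|---|---|---|---|
| Median | absolute | $e^{-cp}$ | |
| Mode | any fixed distance | $1/\log p$, $\ 1/(\log p\,\log\log p)$ | $(\log p)^{-1-\eta}$ |
| Mode | may depend on dimension and feature | $e^{-cr_p}$ for any $r_p=o(p)$ | $e^{-cp}$ |

In the setting of Table 1, our contributions are the following.

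1. We show that no choice of componentwise distances, even one that varies with the dimension and the feature, is both consistent for the mode and exponentially accurate throughout a location family. The Gaussian kernel distance attains every subexponential rate.

2. For one fixed distance, we give an integral test that decides which continuous, nonincreasing, slowly varying rates are attainable. We construct a distance for each such rate and find the constant in its error.

3. We characterize the nonnegative monotone kernels that are consistent without a bandwidth. Among power distances, the mode requires the exponent $-1$. Under conditions (A1)–(A4) below, consistency extends to estimated modes and dependent, heterogeneous features.

The kernel $1/|u|$ is the Hilbert kernel of Devroye et al. (1998). Devroye and Krzyżak (1999) showed that it gives a weakly but not strongly consistent density estimate. Its consistency in our basic setting follows directly from their result. Mitra and Sire (2021) found logarithmic rates for the corresponding regression estimate. Our positive results use classical tools for sums with infinite mean (Feller, 1971; Berger, 2019), and Lemmas 1 and 2 adapt an idea of Heinrich-Mertsching and Fissler (2022). To our knowledge, the two lower bounds over all distances, and their sharpness, are new.

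Section 2 defines the classifiers and Section 3 comments on their use. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2. Modal Distances

### 2.1 Componentwise distance-based classifiers

Let $\mathcal U$ be the class of continuous, positive densities on $\mathbb R$ that increase strictly up to a point, the mode, and decrease strictly after it. A *distance* is any function $d:\mathbb R^2\to\mathbb R$ that is Borel in its first argument. We assume no symmetry, monotonicity, sign or integrability. An *array* is a non-random collection $\{d_{pj}:1\le j\le p,\ p\ge1\}$ of distances. A *fixed distance* is an array whose members all coincide.

Suppose two populations have i.i.d. features with densities $f_1,f_2\in\mathcal U$ and modes $\delta_1\ne\delta_2$. The classifier assigns $\boldsymbol z$ to the class $r$ with the smaller value of $\sum_jd_{pj}(z_j,\delta_r)$, breaking ties by a fair coin. Write

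$$W^{ab}_{pj}(z)=d_{pj}(z,b)-d_{pj}(z,a),\qquad S_p^{ab}=\sum_{j=1}^pW^{ab}_{pj}(Z_j),$$

and let $P_f$ denote i.i.d. sampling of the $Z_j$ from $f$. For $f\in\mathcal U$ with mode $a$ and any $b\ne a$, define

$$e_p(f,b)=P_f(S_p^{ab}<0)+\tfrac12P_f(S_p^{ab}=0).\tag{2.1}$$

With prior probabilities $\pi_1,\pi_2$, the misclassification rate is $\pi_1e_p(f_1,\delta_2)+\pi_2e_p(f_2,\delta_1)$.

We call an array *consistent* if $e_p(f,b)\to0$ for all such $(f,b)$. Every $(f,b)$ arises from the pair $f$ and $f(\cdot-b+a)$, so this is the same as consistency in all location-shift models drawn from $\mathcal U$. The structural fact behind our lower bounds is

$$W^{ba}_{pj}=-W^{ab}_{pj},\qquad W^{ac}_{pj}=W^{ab}_{pj}+W^{bc}_{pj}.\tag{2.2}$$

**Remark 1.** If $a$ is the median of $f\in\mathcal U$ and $b\neq a$, then $|Z-b|-|Z-a|$ is bounded and has positive mean. By Hoeffding's inequality, the median classifier has exponentially small error throughout $\mathcal U$.

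### 2.2 Kernel distances and the harmonic classifier

Up to constants that do not affect the rule, the distance of Xiong et al. (2023) with a common bandwidth is

$$d_p(z,\delta)=-\varphi\{(z-\delta)/\sigma_p\},\tag{2.3}$$

where $\varphi$ is the standard normal density.

To remove the bandwidth, we allow a pole. Let $K:(0,\infty)\to[0,\infty)$ be nonincreasing, and put

$$d(z,\delta)=-K(|z-\delta|),\qquad M(u)=\int_u^1K(v)\,dv.\tag{2.4}$$

The value of $d$ at $z=\delta$ is immaterial, and we set it to zero. The choice $K(u)=1/u$ gives the *harmonic classifier*, which selects the class with the larger value of $\sum_j1/|z_j-\delta_{rj}|$. It compares harmonic means of absolute deviations where the median classifier compares arithmetic means.

## 3. Some Implementation Issues

1. (Multi-class extension) With several classes and estimated modes, choose the class that maximizes $\sum_jK(|z_j-\hat\delta_{rj}|)$. Theorem 2 covers any fixed number of classes.

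2. (Data scaling) The harmonic classifier is unchanged when all features and modes are multiplied by one constant. It is not invariant under separate rescaling of the features.

3. (Rounded data) A kernel with a pole requires continuous data, because one feature tied with a mode would dominate the sum.

## 4. Theoretical Properties

### 4.1 Consistency without a bandwidth

**Theorem 1.** *(Consistent kernel distances) Let $K:(0,\infty)\to[0,\infty)$ be nonincreasing. The distance (2.4) is consistent if and only if*

$$M(u)\to\infty\quad\text{and}\quad uK(u)/M(u)\to0\qquad\text{as }u\downarrow0.\tag{4.1}$$

*Among the power distances $|z-\delta|^q/q$, $q\ne0$, only $q=-1$ is consistent.*

The first condition makes the sum depend only on the height of the density at $\delta$. The second prevents a few features from dominating it.

Next let there be a fixed number of classes, and let feature $j$ have density $f_{rj}$ in class $r$. We use the following assumptions.

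(A1) The $f_{rj}$ are uniformly bounded and have a common modulus of continuity. Each $f_{rj}$ is maximal at $\delta_{rj}$.

(A2) For $r\ne s$, $\liminf_p p^{-1}\sum_j\{f_{rj}(\delta_{rj})-f_{rj}(\delta_{sj})\}>0$.

(A3) There are constants $\beta_l\to0$ such that, in class $r$ and for $j\ne k$, the pair $(Z_j,Z_k)$ has a density bounded by $f_{rj}(x)f_{rk}(y)+\beta_{|j-k|}$.

(A4) The estimators $\hat\delta_{rj}$ are independent of the new observation, and $p^{-1}\sum_jE\min(1,|\hat\delta_{rj}-\delta_{rj}|)\to0$ for each $r$.

Assumption (A2) says that the modes differ appreciably in a positive fraction of the features. Assumption (A3) holds, for example, for a stationary Gaussian first-order autoregression. Assumption (A4) asks for no rate of convergence. No moments are needed, and the classes may differ in shape.

**Theorem 2.** *(Estimated modes) Let $K$ be nonnegative and nonincreasing and satisfy (4.1). Under (A1)–(A4), the rule that maximizes $\sum_jK(|Z_j-\hat\delta_{rj}|)$ has misclassification probability tending to zero as $p\to\infty$.*

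### 4.2 Error rates for a fixed distance

We return to the setting of Section 2.1.

**Theorem 3.** *(Fixed distances)*

*(a) Let $d$ be any consistent fixed distance, and let $f\in\mathcal U$. For all $b$ outside a nowhere dense set,*

$$\sum_{p\ge1}\frac{e_p(f,b)}{p}=\infty.$$

*(b) Let $\varepsilon:[1,\infty)\to(0,1)$ be continuous, nonincreasing and slowly varying, with $\varepsilon(p)\to0$ and $\sum_p\varepsilon(p)/p=\infty$. There is a distance of the form (2.4) such that, for every $f\in\mathcal U$ with mode $a$ and every $b\ne a$,*

$$e_p(f,b)\sim\frac{f(b)}{f(a)-f(b)}\,\varepsilon(p).\tag{4.2}$$

*For the harmonic classifier, (4.2) holds with $1/\log p$ in place of $\varepsilon(p)$.*

Part (a) holds for each $f$ separately, so it is more than a worst-case bound. It also contains the theorem of Heinrich-Mertsching and Fissler (2022). An integrable loss uniquely minimized at the mode would make the series converge, by the strong law and Spitzer's criterion (Section S2).

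### 4.3 Error rates when the distance changes with $p$

**Theorem 4.** *(Arbitrary arrays)*

*(a) Let $\{d_{pj}\}$ be any consistent array. Let $J$ be an open interval, and for each $a\in J$ let $f_a\in\mathcal U$ have mode $a$. For every infinite set $N$ of dimensions, there are $a\ne b$ in $J$ such that*

$$\limsup_{p\in N}\ \frac1p\log e_p(f_a,b)=0.$$

*(b) If $\sigma_p\to0$, then for every $f\in\mathcal U$ and every $b$ other than its mode, the distance (2.3) satisfies $e_p(f,b)\le\exp(-cp\sigma_p)$ for some $c>0$ and all large $p$.*

Taking $f_a=\varphi(\cdot-a)$ shows that an array consistent over $\mathcal U$ loses exponential accuracy even for normal populations. This happens for some pair of means in every interval.

**Corollary 1.** *(Attainable rates)*

*(i) Let $\varepsilon:[1,\infty)\to(0,1)$ be continuous, nonincreasing and slowly varying, with limit zero. Some fixed distance has $e_p(f,b)=O\{\varepsilon(p)\}$ for all $(f,b)$ if and only if $\sum_p\varepsilon(p)/p=\infty$.*

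*(ii) Let $r_p\to\infty$. Some array has $e_p(f,b)\le\exp\{-c(f,b)r_p\}$ for all $(f,b)$ and all large $p$, with $c(f,b)>0$, if and only if $r_p=o(p)$.*

Part (i) is immediate from Theorem 3. In part (ii), take $\sigma_p=r_p/p$ for sufficiency. For necessity, apply Theorem 4(a) to an infinite set on which $r_p/p$ is bounded away from zero.

**Remark 2.** The obstruction is the componentwise sum. Let $\hat F_p$ be the empirical distribution function of $Z_1,\dots,Z_p$. Choose the class whose mode $\delta$ minimizes $\inf_G\|\hat F_p-G\|_\infty$, where $G$ ranges over distributions unimodal about $\delta$. If $a<b$, the true distribution function is strictly concave on $(a,b)$, while every $G$ unimodal about $b$ is convex there. The two are therefore at least some $\rho>0$ apart, and the case $b<a$ is symmetric. The error is then at most $2e^{-p\rho^2/2}$, by the inequality of Massart (1990).

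## 5. Concluding Remarks and Discussion

1. The bandwidth in a mode-based classifier is not needed for consistency, but it is needed for speed. The harmonic classifier is mainly of theoretical interest, and Theorem 3 shows that no fixed distance improves much on it.

2. By Theorem 4, the Gaussian kernel distance already attains every rate in Corollary 1(ii) that any array attains. We have not optimized the constant $c$.

3. The lower bounds concern classifiers that use the populations only through their modes and are consistent over all of $\mathcal U$. They do not cover distances that learn the shapes of the densities from training data. Nor do they cover smaller classes, such as symmetric densities, where the mode equals the median.

4. Theorem 4(a) gives a slow pair in every interval, along a subsequence of dimensions. We do not know whether every pair must be slow. Theorem 2 gives no rate when the modes are estimated.

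## Supplementary Materials

Constants $c,C$ may change from line to line. For a fixed distance we write $W^{ab}$ for $W^{ab}_{pj}$.

### S1. Three lemmas

**Lemma 1.** *Let $f_0\in\mathcal U$, and let $I$ be a bounded open interval containing $a$. There are $g_k\in\mathcal U$ with mode $a$ such that:*

- *each $g_k/f_0$ is constant outside a compact set;*
- *$g_k\le Cf_0$ for all $k$;*
- *$g_k\to1_I/|I|$ pointwise.*

*If $f_0$ is piecewise linear, so are the $g_k$.*

*Proof.* Take $R$ larger than $|a|+|\mathrm{mode}(f_0)|$. Let $g$ equal $f_0$ outside $(-R,R)$, equal $2\max f_0$ at $a$, and be linear on $[-R,a]$ and on $[a,R]$. Put $\tau_k(x)=\min\{1,k\,\mathrm{dist}(x,I^c)\}$. For large $k$ we have $\tau_k(a)=1$, so $\tau_k+g/k$ is strictly unimodal with mode $a$. Normalize it to obtain $g_k$. ∎

**Lemma 2.** *Let $D$ be a dense subset of an open interval. There is no family $\{\lambda^{ab}:a<b\text{ in }D\}$ of nonzero, atomless, locally finite signed measures on $\mathbb R$ such that*

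*(i) $\lambda^{ab}(I)=0$ for every open interval $I\supset[a,b]$ with rational endpoints;*

*(ii) $\lambda^{ab},\lambda^{bc},\lambda^{ac}$ are linearly dependent whenever $a<b<c$.*

*Proof.* Since there are no atoms, (i) extends to all bounded intervals containing $[a,b]$. Hence $\lambda^{ab}$ is carried by $[a,b]$ and $\lambda^{ab}[a,b]=0$.

For $a<b<c$, the measures $\lambda^{ab}$ and $\lambda^{bc}$ are nonzero and mutually singular. By (ii), $\lambda^{ac}$ is a linear combination of them, so $\lambda^{ac}[a,b]=0$. This holds for a dense set of $b\in(a,c)$. Thus $\lambda^{ac}=0$, a contradiction. ∎

**Lemma 3.** *Let $d$ be a consistent fixed distance, and let $f\in\mathcal U$ have mode $a_0$. Then $D_f=\{b:\int|W^{a_0b}|f<\infty\}$ is nowhere dense.*

*Proof.* Suppose $D_f$ is dense in an open interval, and take $a<b$ in $D_f$ and in that interval. By (2.2), $W^{ab}$ is $f$-integrable. Put $\lambda^{ab}(dz)=W^{ab}(z)\,dz$. This measure is nonzero, since otherwise the error would always be $1/2$.

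Let $I\supset[a,b]$ be a bounded open interval, and take $g_k$ from Lemma 1 with $f_0=f$ and mode $a$. Consistency and the law of large numbers give $\int W^{ab}g_k\ge0$. By dominated convergence, $\lambda^{ab}(I)\ge0$. Densities with mode $b$ give the reverse inequality. Together with (2.2), this contradicts Lemma 2. ∎

### S2. Proof of Theorem 3(a)

We use two classical facts about a random walk $S_p$ with step $W$.

- (Spitzer, 1956; Feller, 1971, Section XII.7.) $S_p\to+\infty$ almost surely if and only if $\sum_pP(S_p\le0)/p<\infty$.
- (Kesten, 1970; Erickson, 1973.) If $E|W|=\infty$, then $S_p\to+\infty$ almost surely if and only if
$$\mathcal J=\int_{(0,\infty)}\frac{x}{\int_0^xP(W>y)\,dy}\,P(-W\in dx)<\infty.$$

Let $f$ have mode $a$, and suppose $\sum_pe_p(f,b)/p<\infty$. By the first fact, $S_p^{ab}\to+\infty$ almost surely under $f$. By Lemma 3, it suffices to show that $b\in D_f$.

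Suppose instead that $W^{ab}$ is not $f$-integrable. Then $\mathcal J<\infty$ under $f$. Lemma 1 provides $g\in\mathcal U$ with mode $b$ such that $g/f$ is bounded above and away from zero. Passing from $f$ to $g$ changes every probability for one step by a bounded factor. So under $g$ we still have $E|W^{ab}|=\infty$ and $\mathcal J<\infty$.

Hence $S_p^{ab}\to+\infty$ almost surely under $g$. This means $e_p(g,a)\to1$, contrary to consistency. ∎

### S3. Proofs of Theorems 1 and 2

**Lemma 4.** *Let $K$ satisfy (4.1). Let the $Z_j$ have densities $f_j$ satisfying (A1) and (A3). There is a sequence $u_p\to0$, depending only on $K$, such that*

$$\frac1{2pM(u_p)}\sum_{j=1}^pK(|Z_j-t_j|)-\frac1p\sum_{j=1}^pf_j(t_j)\to0$$

*in probability, uniformly over $t_1,\dots,t_p\in\mathbb R$.*

*Proof.* Put $\kappa_p^2=\sup_{u\le1/p}uK(u)/M(u)$ and $u_p=\kappa_p/p$. Then $pu_p\to0$, and $K(u_p)\le\kappa_p\,pM(u_p)$ for large $p$.

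Let $T_j=K(|Z_j-t_j|)1\{u_p<|Z_j-t_j|\le1\}$. With probability $1-O(pu_p)$, no $Z_j$ is within $u_p$ of $t_j$. In that case the sum in the lemma differs from $\sum_jT_j$ by at most $pK(1)=o\{pM(u_p)\}$.

Let $\omega$ be the common modulus of continuity. For each fixed $v\in(0,1)$ and large $p$,

$$|ET_j-2M(u_p)f_j(t_j)|\le2\omega(v)M(u_p)+CM(v).$$

So this difference is $o\{M(u_p)\}$ uniformly. Finally,

$$\operatorname{Var}T_j\le CK(u_p)M(u_p),\qquad \operatorname{Cov}(T_j,T_k)\le4\beta_{|j-k|}M(u_p)^2.$$

Thus $\operatorname{Var}\sum_jT_j=o\{p^2M(u_p)^2\}$, and Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 2.* Let the new observation come from class $r$. Condition on the estimators and apply Lemma 4. The score of class $s$, divided by $2pM(u_p)$, equals $p^{-1}\sum_jf_{rj}(\hat\delta_{sj})+o_P(1)$. By (A1) and (A4), we may replace $\hat\delta_{sj}$ by $\delta_{sj}$. By (A2), class $r$ has the largest score with probability tending to one. ∎

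*Proof of Theorem 1.* Densities in $\mathcal U$ are bounded and uniformly continuous, so sufficiency follows from Lemma 4.

If $M(0+)<\infty$, then $D_f=\mathbb R$, and the distance is inconsistent by Lemma 3.

Suppose next that $M(u)\to\infty$ but $uK(u)\ge c_0M(u)$ along a sequence $u\to0$, where $c_0>0$. Take any $f\in\mathcal U$ with mode $a$, any $b\ne a$, and $p=\lceil1/u\rceil$. Put $C_0=8f(a)/c_0+1$, and fix an integer $n_0>2C_0$.

Let $E$ be the event that no $Z_j$ is within $u$ of $a$ and exactly $n_0$ of them are within $u$ of $b$. By Poisson approximation, $P(E)$ has a positive limit. On $E$ we have $\sum_jK(|Z_j-b|)\ge n_0K(u)$. For small $u$,

$$E\Big\{\sum_jK(|Z_j-a|)\,\Big|\,E\Big\}\le n_0K(|a-b|/2)+p\{4f(a)M(u)+K(1)\}\le C_0K(u).$$

Markov's inequality gives $P(S_p^{ab}<0\mid E)\ge1/2$, so the distance is inconsistent.

For power distances with $q>-1$, we have $D_\varphi=\mathbb R$ and Lemma 3 applies. For $q<-1$, the ratio in (4.1) tends to $|q|-1\ne0$. For $q=-1$, (4.1) holds. ∎

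### S4. Proof of Theorem 3(b)

**Step 1: an asymptotic formula.** Let $K$ be continuous, strictly decreasing near zero and regularly varying at zero with index $-1$, with $M(u)\to\infty$. Suppose $u_p\to0$ and $K(u_p)\sim pM(u_p)$. Put $\epsilon_p=pu_p$. We claim that

$$e_p(f,b)\sim\frac{f(b)}{f(a)-f(b)}\,\epsilon_p.\tag{S.1}$$

This is an estimate of the "one large summand" type (see Berger, 2019), and we prove it directly.

By Karamata's theorem (Bingham et al., 1987, Section 1.5), $M$ is slowly varying, $uK(u)=o\{M(u)\}$, and $\int_u^1K^2\sim uK(u)^2$. In particular, $\epsilon_p\to0$. Write

$$y=K(u_p),\quad A=2\{f(a)-f(b)\},\quad V_j=K(|Z_j-a|),\quad V_j'=K(|Z_j-b|).$$

For fixed $x>0$, $K^{-1}(xy)\sim u_p/x$. Therefore

$$pP(V_j'>xy)\sim2f(b)\epsilon_p/x,\qquad pP(V_j>xy)\sim2f(a)\epsilon_p/x.$$

Fix $\eta\in(0,A)$ and $\zeta\in(0,A/2)$. Let $T_j=V_j1\{V_j\le\eta y\}-V'_j1\{V'_j\le\eta y\}$ and $T=\sum_jT_j$. The mean calculation in Lemma 4 and the three consequences of Karamata's theorem give, for large $p$,

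$$ET=\{A+o(1)\}y,\qquad\operatorname{Var}T\le C\eta\epsilon_py^2,$$

where $C$ does not depend on $\eta$.

If $S_p^{ab}\le0$, then one of three events occurs:

- $T<(A-\zeta)y$, which has probability at most $4C\eta\epsilon_p/\zeta^2$ for large $p$;
- two of the $V_j'$ exceed $\eta y$, which has probability $O(\epsilon_p^2)$;
- some $V_j'$ exceeds $(A-2\zeta)y$, which has probability at most $\{2f(b)+o(1)\}\epsilon_p/(A-2\zeta)$.

Letting $p\to\infty$, then $\eta\to0$, then $\zeta\to0$ gives the upper bound in (S.1).

For the lower bound, let $E_j$ be the event that $V_j'>(A+2\zeta)y$, that $V_k,V_k'\le\eta y$ for all $k\ne j$, and that $\sum_{k\ne j}T_k\le(A+\zeta)y$. These events are disjoint. For large $p$, on $E_j$ we have $S_p^{ab}\le K(|a-b|/2)-\zeta y<0$. By independence,

$$\sum_jP(E_j)\sim2f(b)\epsilon_p/(A+2\zeta).$$

Letting $\zeta\to0$ proves (S.1).

**Step 2: the kernels.** For $K(u)=1/u$, take $u_p=1/(p\log p)$.

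For general $\varepsilon$, put

$$L(s)=\exp\int_1^s\frac{\varepsilon(v)}v\,dv,\qquad u(s)=\frac{\varepsilon(s)}s,\qquad K\{u(s)\}=sL(s)\quad(s\ge1),$$

and let $K(u)=1$ for $u\ge\varepsilon(1)$. The function $L$ is slowly varying and increases to infinity. Hence $K$ is continuous, strictly decreasing near zero and regularly varying with index $-1$. Integration by parts gives

$$M\{u(s)\}=1-\varepsilon(s)L(s)+\int_1^s\{1+\varepsilon(v)\}L'(v)\,dv\sim L(s).$$

Step 1 therefore applies with $u_p=u(p)$, and $\epsilon_p=\varepsilon(p)$. ∎

### S5. Proof of Theorem 4

*Part (b).* Each summand $W$ of $S_p^{ab}$ satisfies $|W|\le1$, $EW=\sigma_p\{f(a)-f(b)+o(1)\}$ and $EW^2\le C\sigma_p$. For a small fixed $t>0$,

$$Ee^{-tW}\le1-tEW+t^2EW^2\le1-c\sigma_p.$$

Markov's inequality gives the result. ∎

For part (a) we need two elementary inequalities. By the Cauchy–Schwarz inequality, for densities $g,g'$ and any event $E$,

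$$P_g(E)^2\le\Big(\int g^2/g'\Big)^pP_{g'}(E).\tag{S.2}$$

**Lemma 5.** *Let $T$ be a finite sum of independent random variables, each taking finitely many values, all with probability at least $\theta$. Then $P(T\le ET)\ge\theta/16$.*

*Proof.* Centre the summands, and assume $s^2=ET^2>0$. A summand with variance $s_j^2$ is bounded by $s_j/\sqrt\theta$. Hence $ET^4\le(3+1/\theta)s^4\le4s^4/\theta$. Hölder's inequality gives $E|T|\ge s^3/(ET^4)^{1/2}\ge s\sqrt\theta/2$. On the other hand, $E|T|=2ET^-\le2sP(T<0)^{1/2}$. ∎

*Part (a).* Suppose the claim is false, and let $D=J\cap\mathbb Q$. Then $P_{f_a}(S_p^{ab}\le0)$ is exponentially small along $N$ for all $a\ne b$ in $D$. From now on, $p\in N$. We construct a family of measures that Lemma 2 forbids.

**Step 1: a common reference density.** Choose a piecewise linear $f_0\in\mathcal U$ such that $f_a/f_0\to\infty$ at $\pm\infty$ for every $a\in D$. To do so, enumerate $D$ as $a_1,a_2,\dots$, and take an even function with knots at the integers. Let its values at $k=0,1,\dots$ decrease strictly, and for $k\ge1$ be at most $2^{-k}\min_{l\le k}\min_{|x|\le k+1}f_{a_l}(x)$. Then normalize.

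Let $F_0$ be the distribution function of $f_0$. Give $\bar{\mathbb R}=[-\infty,\infty]$ the metric $|F_0(x)-F_0(y)|$.

For an ordered pair $(a,b)$, let $h$ be proportional to $\min(f_a/f_0,B)$, with $\int hf_0=1$. This function is continuous and positive on $\bar{\mathbb R}$, and $hf_0\le\{1+o(1)\}f_a$ as $B\to\infty$. For $B$ large enough, there is therefore $\gamma>0$ such that

$$P_{hf_0}(S_p^{ab}\le0)\le e^{-\gamma p}\quad\text{for all large }p.\tag{S.3}$$

**Step 2: random signed measures.** Let $m=\lceil p^{2/3}\rceil$. Divide $\mathbb R$ into intervals $I_1,\dots,I_m$ of $f_0$-probability $1/m$, and fix $x_i\in I_i$. Let $\xi=(\xi_{pji})$ be independent variables, where $\xi_{pji}$ has density $f_0$ conditioned on $I_i$. Define

$$w_{ji}=W^{ab}_{pj}(\xi_{pji}),\qquad\nu_p^{ab}=\sum_{i=1}^m\Big(\frac1m\sum_{j=1}^pw_{ji}\Big)\Delta_{x_i},$$

where $\Delta_x$ is the unit mass at $x$. The same $\xi$ is used for all pairs, so the $\nu_p^{ab}$ satisfy (2.2). We drop the superscript when the pair is fixed, and write $\|\nu_p\|$ for the total variation norm.

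Let $q\in(0,\infty)^m$ have average $\bar q$. Independently of $\xi$, draw i.i.d. labels $i_1,\dots,i_p$ with $P(i_j=i)=q_i/(m\bar q)$, and set $Z_j=\xi_{pji_j}$. Unconditionally, the $Z_j$ are i.i.d. with the density $f_q$ that equals $f_0q_i/\bar q$ on $I_i$. Conditionally on $\xi$, the sum $S_p^{ab}$ has independent summands and

$$E(S_p^{ab}\mid\xi)=\frac1{\bar q}\sum_iq_i\nu_p\{x_i\}.\tag{S.4}$$

**Step 3: consequences of exponential accuracy.** Fix $(a,b)$ and a number $\eta\in(0,\min h/2)$. Call $q$ *admissible* if $q_i=h(x_i)+v_i$ with $v_i\ge-\eta$ and $m^{-1}\sum_iv_i^2\le\eta^2$. By uniform continuity of $h$, uniformly over admissible $q$,

$$\int\frac{f_q^2}{hf_0}\le\{1+o(1)\}\frac{1+2\eta+\eta^2/\min h}{(1-\eta)^2}.$$

Choose $\eta$ so small that this is at most $e^{\gamma/2}$ for large $p$. Then (S.2) and (S.3) give $P_{f_q}(S_p^{ab}\le0)\le e^{-\gamma p/4}$. Moreover, every label has probability at least $\theta=c/m$.

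Call $\xi$ *bad for $q$* if some set $A\subset\{1,\dots,p\}$, possibly empty, has $|A|\le m$ and

$$\sum_iq_i\nu_p\{x_i\}\le\sum_{j\in A}\frac1m\sum_iq_i\big(w_{ji}-\min_lw_{jl}\big).$$

Suppose $\xi$ is bad. With conditional probability at least $\theta^m$, each label $i_j$ with $j\in A$ minimizes $w_{ji}$. Independently, by Lemma 5, the other summands total at most their conditional mean with probability at least $\theta/16$. By (S.4), these two events together force $S_p^{ab}\le0$. Since $m\log m=o(p)$, for large $p$ and all admissible $q$ we obtain

$$P(\xi\text{ is bad for }q)\le16\,\theta^{-m-1}e^{-\gamma p/4}\le e^{-\gamma p/5}.$$

We apply the Borel–Cantelli lemma to three choices of $v$. Each conclusion below holds almost surely for all large $p$.

First, take all $2^m$ vectors $v\in\{-\eta,\eta\}^m$, with $A$ empty. Then

$$\int h\,d\nu_p>\eta\|\nu_p\|.\tag{S.5}$$

Second, fix a countable, uniformly dense set of nonnegative continuous functions on $\bar{\mathbb R}$. For each member $\chi$ with $\int\chi^2f_0<\eta^2$, take $v_i=\chi(x_i)$ and $A$ empty. Then

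$$\int(h+\chi)\,d\nu_p>0.\tag{S.6}$$

Third, take $v=0$, and write $\bar w_j=m^{-1}\sum_iw_{ji}$. For every $A$ with $|A|\le m$,

$$\sum_{j\in A}\big(\bar w_j-\min_lw_{jl}\big)\le\frac{\max h}{\min h}\,\|\nu_p\|.$$

The pair $(b,a)$ gives a bound of the same form for $\max_lw_{jl}-\bar w_j$. So the ranges $R_j=\max_lw_{jl}-\min_lw_{jl}$ satisfy $\sum_{j\in A}R_j\le C\|\nu_p\|$, with $C$ non-random. Let $A$ index the $m$ largest ranges. Every other range is then at most $C\|\nu_p\|/m$, and hence

$$\sum_{j=1}^pR_j^2\le C^2(1+p/m^2)\|\nu_p\|^2\le2C^2\|\nu_p\|^2.\tag{S.7}$$

**Step 4: consequences of consistency.** Put $\mu_p^{ab}=\nu_p^{ab}/\|\nu_p^{ab}\|$, with $0/0=0$. Let $g$ be one of the densities of Lemma 1, built from $f_0$ and having mode $a$. The ratio $g/f_0$ is positive and Lipschitz on $\bar{\mathbb R}$.

Take $q_i=(g/f_0)(x_i)$. Then $\int f_q^2/g=1+O(m^{-2})=1+o(1/p)$. By (S.2) and consistency at $g$,

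$$P_{f_q}(S_p^{ab}<0)\to0.$$

Fix $t>0$. Suppose that (S.5) and (S.7) hold and that $\int(g/f_0)\,d\mu_p^{ab}\le-t$. Conditionally on $\xi$, the sum $S_p^{ab}$ then has mean at most $-t\|\nu_p\|/\bar q$ and variance at most $2C^2\|\nu_p\|^2$. Since $\bar q\to1$, Cantelli's inequality shows that it is negative with conditional probability at least some $c(t)>0$. It follows that

$$P\Big\{\int(g/f_0)\,d\mu_p^{ab}\le-t\Big\}\to0\quad\text{for every }t>0.\tag{S.8}$$

We use (S.8) only for pairs in $D$ and for densities $g$ built on intervals with rational endpoints. There are countably many such choices. Along a suitable subsequence, therefore, almost surely

$$\liminf_p\int(g/f_0)\,d\mu_p^{ab}\ge0\tag{S.9}$$

for all of them.

**Step 5: the limit.** Fix $\xi$ for which (S.5), (S.6) and (S.9) hold for all pairs in $D$. By weak-* compactness and a diagonal argument, along a further subsequence $\mu_p^{ab}\to\mu^{ab}$ on $\bar{\mathbb R}$ for every pair. We have $\mu^{ba}=-\mu^{ab}$, and $\mu^{ab}\ne0$ by (S.5).

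By (S.6) and uniform approximation, $\int(h+\chi)\,d\mu^{ab}\ge0$ for every continuous $\chi\ge0$ with $\int\chi^2f_0<\eta^2$. For $x\in\bar{\mathbb R}$ and $k>0$, let $\chi$ decrease to $k1_{\{x\}}$. This gives

$$\int h\,d\mu^{ab}+k\,\mu^{ab}\{x\}\ge0.$$

Since $k$ is arbitrary, $\mu^{ab}\{x\}\ge0$. The pair $(b,a)$ gives the reverse inequality, so $\mu^{ab}$ has no atoms, including at $\pm\infty$.

Consequently $\lambda^{ab}(dz)=\mu^{ab}(dz)/f_0(z)$ is a nonzero, atomless, locally finite signed measure on $\mathbb R$. Let $a<b$, and let $I\supset[a,b]$ be an open interval with rational endpoints. By (S.9), Lemma 1 and bounded convergence, $\lambda^{ab}(I)\ge0$. In the same way $\lambda^{ba}(I)\ge0$. Thus $\lambda^{ab}(I)=0$, which is condition (i) of Lemma 2.

Finally, for $a<b<c$, (2.2) gives

$$\|\nu_p^{ac}\|\,\mu_p^{ac}=\|\nu_p^{ab}\|\,\mu_p^{ab}+\|\nu_p^{bc}\|\,\mu_p^{bc}.$$

Divide by the largest of the three norms, and pass to a subsequence along which the coefficients converge. The limit is a nontrivial linear relation among $\lambda^{ac}$, $\lambda^{ab}$ and $\lambda^{bc}$, which is condition (ii). This contradicts Lemma 2. ∎

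## References

Berger, Q. (2019). Notes on random walks in the Cauchy domain of attraction. *Probability Theory and Related Fields 175*, 1–44.

Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). *Regular Variation*. Cambridge University Press.

Dearborn, K. and R. Frongillo (2020). On the indirect elicitability of the mode and modal interval. *Annals of the Institute of Statistical Mathematics 72*, 1095–1108.

Devroye, L., L. Györfi, and A. Krzyżak (1998). The Hilbert kernel regression estimate. *Journal of Multivariate Analysis 65*, 209–227.

Devroye, L. and A. Krzyżak (1999). On the Hilbert kernel density estimate. *Statistics & Probability Letters 44*, 299–308.

Dimitriadis, T., A. J. Patton, and P. W. Schmidt (2019). Testing forecast rationality for measures of central tendency. arXiv:1910.12545.

Erickson, K. B. (1973). The strong law of large numbers when the mean is undefined. *Transactions of the American Mathematical Society 185*, 371–381.

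Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hall, P., D. M. Titterington, and J.-H. Xue (2009). Median-based classifiers for high-dimensional data. *Journal of the American Statistical Association 104*, 1597–1608.

Heinrich, C. (2014). The mode functional is not elicitable. *Biometrika 101*, 245–251.

Heinrich-Mertsching, C. and T. Fissler (2022). Is the mode elicitable relative to unimodal distributions? *Biometrika 109*, 1157–1164.

Hennig, C. and C. Viroli (2016). Quantile-based classifiers. *Biometrika 103*, 435–446.

Kesten, H. (1970). The limit points of a normalized random walk. *Annals of Mathematical Statistics 41*, 1173–1205.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability 18*, 1269–1283.

Mitra, P. P. and C. Sire (2021). Parameter-free statistically consistent interpolation: Dimension-independent convergence rates for Hilbert kernel regression. arXiv:2106.03354v1.

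Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society 82*, 323–339.

Tibshirani, R., T. Hastie, B. Narasimhan, and G. Chu (2003). Class prediction by nearest shrunken centroids, with applications to DNA microarrays. *Statistical Science 18*, 104–117.

Xiong, W., W. K. Härdle, J. Wang, K. Yu, and M. Tian (2023). Mode-based classifier: A robust and flexible discriminant analysis for high-dimensional data. *Statistica Sinica* Preprint SS-2023-0014, doi:10.5705/ss.202023.0014.
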